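# The Competitive Ratio of Group Testing in Two Stages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A group test tells whether a pool of elements contains a defective. A strategy for $n$ elements that is not told the number $d\ge1$ of defectives has competitive ratio $R$ if it needs at most $Rd\log_2 n$ tests in expectation. Two stages of randomized tests are known to give a constant ratio for every fixed failure probability $\epsilon$. We determine the best ratio, over all two-stage strategies with arbitrary pools and unrestricted computation. For fixed $0<\epsilon<1$ it converges as $n\to\infty$, and we express the limit exactly through the optimal tradeoff for estimating $d$ by nonadaptive tests. As $\epsilon\to0$, this limit is $(0.801\ldots+o(1))\sqrt{\ln(1/\epsilon)}$, with a constant given in closed form. When $\epsilon\le 1/3$ may depend on $n$ in any way, including $\epsilon=0$, we determine the ratio up to an absolute constant factor. Finally we show that four stages achieve a constant ratio without any failures, and five stages achieve ratio $1+o(1)$.

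**Keywords:** group testing, competitive ratio, two-stage strategy, unknown number of defectives, randomization, lower bound

## 1 Introduction

Among $n$ elements there is an unknown nonempty set $D$ of $d$ *defectives*. A *group test* is applied to a subset called a *pool*. The pool is *positive* if it meets $D$, and *negative* otherwise. Tests are done in *stages*, and the pools of a stage may depend only on results from earlier stages. In the laboratory every stage takes time, so one wants few tests and few stages. Usually $d$ is not known beforehand. (We write $\log$ for the binary logarithm.)

The problem goes back to Dorfman [10], and [1] is a survey. For known $d=\lceil n^\theta\rceil$ with $0<\theta<1$, it is well understood. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [6] showed that one stage needs $(f(\theta)+o(1))\,d\log n$ tests for a vanishing failure probability, where
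$$f(\theta)=\max\{1-\theta,\ \theta/\ln2\}.$$
They also showed that two stages reach the information-theoretic bound; see also Scarlett [14]. Mézard and Toninelli [13] studied two-stage strategies that never fail, for a known defect probability.

Damaschke and Sheikh Muhammad [7, 8] began the study of strategies with few stages and unknown $d$. One stage cannot succeed with $O(d\log n)$ tests, and neither can a deterministic strategy with constantly many stages [7]. This leads to the following problem.

**Two-Stage Competitive Group Testing:** A randomized searcher knows $n$ and $\epsilon$, runs two stages of tests, and outputs a set. For every nonempty $D$ we demand:

- The output differs from $D$ with probability at most $\epsilon$.
- The expected number of tests is at most $Rd\log n$.

Let $R_n(\epsilon)$ be the infimum of the achievable *competitive ratios* $R$.

The strategy of [8] spends $g\log n$ tests on an estimate of $d$ that is too small with probability at most $\epsilon$ and overshoots by an expected factor $c$. Then it runs a strategy for known $d$ with some ratio $c'$. The resulting ratio is $g+c'c$, and minimizing it motivates the study of the tradeoff between $g$, $c$ and $\epsilon$ in [8]. Estimation within a constant factor is possible with $O(\log(1/\epsilon)\log n)$ tests [2, 3], which gives $R_n(\epsilon)=O(\log(1/\epsilon))$ for large $n$. It needs $\Omega(\log n)$ tests. This was proved in [8] for pools with independently chosen elements, and by Bshouty, Cheung, Harcos, Hatami and Ostuni [3] for all pools. To our knowledge it was not known how $R_n(\epsilon)$ grows as $\epsilon$ decreases, nor whether the first stage can be used for something better than estimation.

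Our first result answers the latter question. Let $g(c,\epsilon)\log n$ be the optimal expected number of tests for the estimation problem, with arbitrary pools and $n\to\infty$. For every fixed $0<\epsilon<1$ we prove (Theorem 10)
$$\lim_{n\to\infty}R_n(\epsilon)=R(\epsilon):=\inf\Big\{R>0:\ 1-\epsilon+\int_0^1 g\big(R/f(\theta),\epsilon\big)\,d\theta\le R\Big\}.\tag{1}$$
Thus the estimation tradeoff determines the optimal ratio. The optimal strategy varies the accuracy of its estimate with the magnitude of $d$, and it treats bounded $d$ separately. For $\epsilon=0.05$ we obtain a ratio of at most $3.4$, whereas the figures in [8] give about $6.3$.

We have no closed form for $g$ at fixed parameters, but (1) can be solved for $\epsilon\to0$ (Theorem 13):
$$R(\epsilon)=(1+o(1))\sqrt{\kappa\ln(1/\epsilon)},\qquad \kappa=\frac{1+\ln2+\ln^22}{2+2\ln2},\quad\sqrt\kappa=0.801\ldots$$

The square root has a simple explanation. With ratio $R$, the first stage has about $R$ pools per scale, because $d$ might be 1. When $k$ elements are defective, the negative pools therefore cover a fraction of about $R/k$ of all elements. Another $Rk$ defectives avoid these pools with probability about $e^{-R^2}$. In that event the searcher prepares a second stage for $k$ defectives, and it is too small.

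The law changes when $\epsilon$ is superpolynomially small. For large $n$ and all $0\le\epsilon\le1/3$, with $\Lambda=\min\{\ln(1/\epsilon),\sqrt n\}$, we prove (Theorem 14)
$$R_n(\epsilon)=\Theta\Big(\sqrt\Lambda+\frac{\Lambda\sqrt{\ln(en/\Lambda^2)}}{\log n}\Big).\tag{2}$$
In particular, two stages without failures cannot beat Dorfman's disjoint pools by more than a constant factor.

A few more stages remove the cost of reliability. For every $\eta>0$ we give a four-stage strategy that never fails and uses $(1+\eta)d\log(n/d)+O_\eta(d+\log n)$ tests in expectation. A fifth stage removes the term $\log n$. The query-optimal strategies with at most four stages in [9] have a constant failure probability.

Section 2 contains definitions and a lower bound quoted from [6]. Section 3 provides the pooling designs. In Section 4 we show that $g$ is well defined, and in Section 5 we prove (1). Section 6 deals with small failure probabilities, and Section 7 with four and five stages. Section 8 gives a numerical example, and Section 9 lists open questions.

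## 2 Preliminaries

We use the estimation problem of [8] in the following form. The pools are arbitrary, and their number may be random.

**Problem 1:** A *$(c,\epsilon)$-estimator* for $n$ elements tests a random family of pools in one stage and outputs a real number $d'\ge0$. For every nonempty $D$ it must satisfy $\mathbf{Pr}[d'<d]\le\epsilon$ and $\mathbf E[d']\le cd$. Determine the infimum $G_n(c,\epsilon)$ of the expected number of pools.

We put $G_n=\infty$ if no estimator exists. Clearly $G_n$ is nonincreasing in $c$ and $\epsilon$.

A pool is *trivial* if it is empty or contains all elements. Its result is known, so it is not tested. An element is a *candidate* as long as it lies in no negative pool. A set is *consistent* if it would have produced the observed results. We write $\theta(x)=\log x/\log n$. Note that $f$ is continuous and $1/2<f<3/2$ on $[0,1]$. A strategy with ratio $R$ has at most $R\log n$ pools in its first stage, in expectation.

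**Theorem 1** ([6, Theorem 1.1]) *Let $0<\theta<1$ and $\delta>0$, and let $n$ be large enough. For any fixed family of at most $(1-\delta)f(\theta)n^\theta\log n$ pools, any decoding rule recovers a uniformly random set of $\lceil n^\theta\rceil$ defectives with probability less than $\delta$.*

We need this uniformly in $\theta$.

**Corollary 2** *Fix $\delta>0$ and let $n$ be large. Let $n/2\le N\le n$ and $n^\delta\le k\le n^{1-\delta}$. Then $(1-\delta)f(\theta(k))\,k\log n$ fixed pools recover a uniformly random $k$-subset of $N$ elements with probability less than $\delta$.*

**Proof.** Fix $\tau>0$ much smaller than $\delta^2$. Choose a multiple $\theta'$ of $\tau$ in $[\theta(k)+\tau,\theta(k)+2\tau]$, and put $N'=\lfloor k^{1/\theta'}\rfloor$. Then $\lceil N'^{\theta'}\rceil=k$ and $N'\le N$. The given number of pools is at most $(1-\delta/2)f(\theta')N'^{\theta'}\log N'$. A uniform $k$-set is a uniform $k$-subset of a uniform $N'$-set. Condition on the $N'$-set and apply Theorem 1. Only finitely many values $\theta'$ occur. $\diamond$

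## 3 Poisson Pools and Random Partitions

A pool of *rate* $a$ contains every element independently with probability $1-e^{-a}$. It is negative with probability $e^{-ad}$. To form *Poisson pools of density* $\rho(a)$, we draw rates from a Poisson process on $(0,\infty)$ with intensity $\rho(a)\,da/a$ and take an independent pool for each rate. We denote by $Z$ the sum of the rates of all negative pools, including the empty ones.

Such designs are mentioned in [8], and $Z$ resembles the remaining area of a cardinality sketch [16]. Their advantage here is that the classical gamma process [12] gives the distribution of $Z$ exactly.

**Lemma 3** *For a bounded density and $s<d$ we have*
$$\mathbf E[e^{sZ}]=\exp\int_0^\infty\rho(a)(e^{sa}-1)e^{-ad}\,\frac{da}a.\tag{3}$$
*If the density is a constant $\rho$, then $dZ$ has the gamma distribution with shape $\rho$ and scale 1. In particular $\mathbf E[1/Z]=d/(\rho-1)$ for $\rho>1$. If the density is at most $\rho$, then $\mathbf E[e^{dZ/2}]\le2^\rho$, and for $n\ge3$ the expected number of nontrivial pools is at most $\rho(\ln n+\ln\ln n+2)$.*

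**Proof.** The rates of the negative pools form a Poisson process with intensity $\rho(a)e^{-ad}da/a$, so (3) is Campbell's formula [12]. For constant $\rho$, Frullani's integral turns (3) into $(1-s/d)^{-\rho}$. This is the moment generating function of the stated distribution. For $s=d/2$ it also bounds (3) for every smaller density.

A pool of rate $a$ is nontrivial with probability at most $\min\{1,an,ne^{-a}\}$. Integrate against $\rho\,da/a$, splitting at $1/n$ and $\ln n$. $\diamond$

Let $\rho>1$, and let $t$ be the $(1-\epsilon)$-quantile of this gamma distribution. Then $d'=t/Z$ is a $(t/(\rho-1),\epsilon)$-estimator with at most $(\rho\ln2+o(1))\log n$ pools in expectation. We call it the *gamma estimator*.

A *random partition* throws the elements independently and uniformly into $b$ bins and tests every bin. Different partitions are independent.

**Lemma 4** *Apply $w$ random partitions with $b\ge2$ bins to a set with $s$ defectives. A given non-defective remains a candidate with probability at most $\min\{(s/b)^w,\ 4^{-w}e^{sw/(b-1)}\}$.*

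**Proof.** The probability is $(1-y)^w$, where $y=(1-1/b)^s\ge e^{-s/(b-1)}$. Use $1-y\le s/b$ and $1-y\le1/(4y)$. $\diamond$

For known $d$, the bounds in the next lemma are due to [15] (approximate recovery) and [5] (exact recovery). We give a proof along their lines, since we know only an upper bound on $d$ and need uniformity in it.

**Lemma 5** *Let $d\le k\le n$.*

*(a) Let $0<\delta,\gamma<1$ and $k\ge k_0(\delta,\gamma)$. Use $w\ge(1+\delta)(\ln(n/k)+12/\gamma)$ random partitions with $b=\lceil k/\ln2\rceil$ bins. With probability at least $1-e^{-k}$, every consistent set $F$ with $|F|\le d$ satisfies $|D\setminus F|<\gamma k$.*

*(b) Let $\tau>0$ and $k\ge k_0(\tau)$, and let $n$ be large. There is a random family of at most $(1+\tau)f(\theta(k))\,k\log n$ pools for which $D$ is the unique smallest consistent set with probability $1-o(1)$, uniformly in $k$ and $D$.*

**Proof.** For a set $F$ with $|F|\le d$ put $s=|D\setminus F|$ and $t=|F\setminus D|$. Then $t\le s$.

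(a) Consider one partition. Replace the sizes of $D\cap F$, $D\setminus F$ and $F\setminus D$ by independent Poisson variables with the same means. All three attain their means with probability at least $(e\sqrt k)^{-3}$. In the Poisson model the bins are independent. With $q=e^{-1/b}$, a bin gives the same result for $D$ and $F$ with probability
$$1-q^{d}(1-q^t)-q^{|F|}(1-q^s)\le\frac{q^t+q^s}2\le e^{-\max\{t,s/4\}/b}.$$
Here we used $q^k\ge1/2$, $t\le s$, and $(1+e^{-x})/2\le e^{-x/4}$ for $0\le x\le1$.

Hence $F$ agrees with $D$ on the actual partition with probability at most $(e\sqrt k)^3e^{-\max\{t,s/4\}}$. For $s\ge\gamma k$ and large $k$ this is at most $e^{-\max\{t,s/4\}/(1+\delta)}$. Such an $F$ is therefore consistent with probability at most $(k/n)^te^{-3k}$. The sum over these $F$ is at most
$$2^k\sum_t\binom nt(k/n)^te^{-3k}\le e^{-k}.$$

(b) We may assume $\tau<1$. Put $\delta=\tau/2$. Choose $0<\beta<1/2$ with $1-H(\beta)>1/(1+\delta)$, where $H$ is the binary entropy. Then choose $\gamma$ with $2\gamma^\beta\le e^{-8}$. Use (a) with
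$$w=\big\lceil(1+\delta)\big(f(\theta(k))\ln n+12/\gamma\big)\big\rceil.$$
For large $k$ and $n$ the number $wb$ of pools is as claimed. Moreover $w\ge(1+\delta)\log k$ and $w\ge\frac12\ln n$. It remains to exclude $1\le s<\gamma k$.

A given defective is the only defective in its bin with probability $(1-1/b)^{d-1}\ge1/2$. So, except with probability $k2^{-w(1-H(\beta))}=o(1)$, every defective is alone in at least $\beta w$ partitions. Fix such a placement of $D$.

If $F$ is consistent, then at least $\beta ws$ of the at most $ws$ independent placements of $F\setminus D$ hit bins occupied by $D\setminus F$. Each does so with probability at most $s/b\le\gamma$. Thus $F$ is consistent with probability at most $(2\gamma^\beta)^{ws}\le n^{-4s}$. There are at most $n^{3s}$ sets $F$ for each $s$. Finally, the failure probability in (a) is also $o(1)$. This is clear for $k\ge\ln\ln n$. For smaller $k$, apply the computation in (a) with $\delta/2$ in place of $\delta$; the $\Omega(\ln n)$ spare partitions multiply the bound by $n^{-\Omega(1)}$. $\diamond$

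## 4 The Cost of Estimation per Scale

Let $N\ge3$ and $1\le B\le n/N$. Choose $N$ disjoint *blocks* of $B$ elements uniformly at random. The *trace* of a pool $T$ is the set of blocks that meet $T$. If $D$ is a union of blocks, then testing $T$ amounts to testing its trace in a universe of $N$ elements. The next lemma says that a pool matters only for a limited range of block sizes.

**Lemma 6** *Let $\pi_B(T)$ be the probability that the trace of $T$ is nontrivial, and let $p=|T|/n$. Then $\pi_B(T)\le\min\{1,NBp,Ne^{-Bp}\}$, and*
$$\sum_B\pi_B(T)/B\le\lambda_N:=\ln N+\ln\ln N+4.$$

**Proof.** A block meets $T$ with probability at most $Bp$, and misses it with probability at most $e^{-Bp}$. This gives the first bound. Let $p>0$. The terms with $B\le1/(Np)$ sum to at most 1. Those with $1/(Np)<B\le(\ln N)/p$ sum to at most $1+\ln(N\ln N)$. The others sum to at most $1+\int_{\ln N}^\infty Ne^{-x}dx/x\le2$. $\diamond$

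**Lemma 7** *The limit $g(c,\epsilon)=\lim_{n\to\infty}G_n(c,\epsilon)/\log n$ exists in $[0,\infty]$. For $0<\epsilon<1$ and $\tau>0$, all sufficiently small $\delta>0$ satisfy*
$$g(c+\tau,\epsilon-\delta)\le g(c,\epsilon+\delta)+\tau\quad\text{for all }c>0.\tag{4}$$

**Proof.** Take a $(c,\epsilon)$-estimator for $n$ elements. Testing the nontrivial traces of its pools and dividing its output by $B$ gives a $(c,\epsilon)$-estimator for $N$ elements. Sum over $B\le n/N$ with weights $1/B$. Lemma 6 yields
$$G_N(c,\epsilon)\ln(n/N)\le\lambda_NG_n(c,\epsilon).$$
Let first $n$ and then $N$ tend to infinity. It follows that the lower limit of $G_n/\log n$ is at least the upper limit.

For (4), run a fixed gamma estimator with failure probability $\epsilon/2$ with a small probability $\sigma$. Otherwise run a $(c,\epsilon+\delta)$-estimator. The mixture fails with probability at most $\epsilon+\delta-\sigma\epsilon/2$, which is at most $\epsilon-\delta$ if $\delta\le\sigma\epsilon/4$. Both $c$ and $g$ increase by $O_\epsilon(\sigma)$. $\diamond$

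## 5 The Optimal Ratio for a Fixed Failure Probability

We first show two limitations of two-stage strategies. Call a first-stage pool *small* if it has at most $n/\log^3n$ elements. Small pools do not help to find a single defective, but they count against its budget.

**Lemma 8** *A strategy with failure probability $\epsilon$ and ratio $R\le\log n$ has at most $(R-1+\epsilon+o(1))\log n$ small pools in expectation.*

**Proof.** Let $D$ be one uniformly random element. It lies in some small pool with probability at most $1/\log n$. Fix the random choices of the searcher. On elements outside the small pools, the other tests form a binary decision tree. This tree has at most $2^u$ leaves of depth at most $u$. Taking $u=\log n-\log\log n$, we see that more than $u$ other tests are done with probability at least $1-\epsilon-2/\log n$. $\diamond$

For polynomially large $d$, the first stage cannot reduce the leading term in the size of the second stage.

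**Lemma 9** *Fix $\delta>0$ and let $n$ be large. Run a strategy with ratio at most $\log n$ on a uniformly random set $D$ of size $d\in[n^\delta,n^{1-\delta}]$. The probability that it outputs $D$ after a second stage of at most $(1-\delta)f(\theta(d))\,d\log n$ pools is at most $\delta$.*

**Proof.** Scan each first-stage pool in a fixed order, until a defective is found or the pool is exhausted. Let $U$ be the set of elements never scanned, and $W$ the set of defectives found. One scan inspects at most $(n+1)/(d+1)$ elements in expectation. The expected number of first-stage pools is at most $\log^2n$. Hence $|U|\ge n/2$ and $|W|\le\log^3n$ with probability $1-o(1)$.

Condition on the random choices of the searcher and on all scans. This fixes the first-stage results and therefore the second-stage pools. The set $D\setminus W$ is a uniformly random subset of $U$ of size $d-|W|$. Apply Corollary 2 with $\delta/2$ in place of $\delta$. $\diamond$

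We can now prove the main result of this section. The number $R(\epsilon)$ defined in (1) is finite, because of the gamma estimator.

**Theorem 10** *For every fixed $0<\epsilon<1$ we have $\lim_{n\to\infty}R_n(\epsilon)=R(\epsilon)$.*

**Proof.** *Lower bound.* Suppose that a constant ratio $R$ is achievable for infinitely many $n$. Fix $N$ and a small $\delta>0$. For each $B\in[n^\delta,n^{1-\delta}/N]$ we build an estimator for $N$ elements. It represents its elements by random blocks of size $B$ and simulates the first stage through the nontrivial traces. It computes the size $m$ of the second stage, without running that stage, and outputs
$$d'=\frac m{(1-2\delta)f(\theta(B))\,B\log n}.$$

If $j\ge1$ blocks are defective, the simulated set is uniformly random of size $Bj$, and $\theta(Bj)=\theta(B)+o(1)$. By Lemma 9 we have $\mathbf{Pr}[d'<j]\le\epsilon+\delta$. Also $\mathbf E[m]\le RBj\log n$. So this is a $(c_B,\epsilon+\delta)$-estimator with $c_B=R/((1-2\delta)f(\theta(B)))$.

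Sum the expected numbers of tests over $B$, with weights $1/B$. Since $B\ge n^\delta$, the pools that are not small contribute $o(1)$, by the first bound in Lemma 6. Lemmas 6 and 8 give
$$\sum_BG_N(c_B,\epsilon+\delta)/B\le\lambda_N(R-1+\epsilon+o(1))\log n.$$
We have $\theta(B+1)-\theta(B)\le1/(B\ln n)$. Divide by $\ln n$ and let $n\to\infty$. By the continuity of $f$ and the monotonicity of $G_N$,
$$\int_{2\delta}^{1-2\delta}G_N\Big(\frac R{(1-3\delta)f(\theta)},\ \epsilon+\delta\Big)d\theta\le\frac{\lambda_N}{\ln2}(R-1+\epsilon).$$
Divide by $\log N$ and let $N\to\infty$. By Fatou's lemma, the same integral with $g$ in place of $G_N$ is at most $R-1+\epsilon$.

Now fix $\tau>0$, apply (4), and let $\delta\to0$. Since $f<2$, we obtain
$$\int_0^1g\big((R+3\tau)/f(\theta),\epsilon\big)\,d\theta\le R-1+\epsilon+\tau.$$
Thus $R(\epsilon)\le R+3\tau$ for every $\tau>0$.

*Upper bound.* Let $R$ satisfy the inequality in (1). Fix a small $\tau>0$, and a $\delta<\min\{\tau,\epsilon\}$ that satisfies (4). Divide $[0,1]$ into $J$ equal intervals $I_1,\ldots,I_J$, on each of which $f$ varies by a factor of at most $1+\tau$. Put $c_j=R/\min_{I_j}f+\tau$. Then
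$$\frac1J\sum_jg(c_j,\epsilon-\delta)\le R-1+\epsilon+\tau,\qquad c_jf(\theta)\le R+O(\tau)\ \text{ on }I_j,\tag{5}$$
where hidden constants may depend on $R$. Let $k_0=k_0(\tau)$ be as in Lemma 5(b). Put $d_0=\lceil(k_0+1)/\tau\rceil$ and $Q=2^{\sqrt{\log n}}$.

The first stage has three independent parts.

1. One random partition with $\lceil\sqrt{\log n}\rceil$ bins.
2. Poisson pools of density $\rho=(\log n)^{-1/4}$. Let $\hat d$ be the point of $[1,n]$ nearest to $1/Z$.
3. For each $j$, keep every element with probability $p_j=\min\{1,Q^2n^{-(j-1)/J}\}$, and throw the kept elements at random into $N=\lceil n^{1/J}Q^4\rceil$ classes. Run a nearly optimal $(c_j,\epsilon-\delta)$-estimator with the classes as its elements. Also test the set of all kept elements, and replace the estimate by 0 if it is negative. Let $k_j$ be the estimate multiplied by $(1+\tau)/p_j$.

By (5), this takes at most $(R-1+\epsilon+\tau+o(1))\log n$ tests in expectation.

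The second stage has two cases. Suppose that at most $d_0$ bins of part 1 are positive. Then the searcher gives up with probability $\epsilon-\delta$. Otherwise she assumes one defective per positive bin and reads its binary name with $\lceil\log n\rceil$ pools. If more than $d_0$ bins are positive, she selects $j$ with $\theta(\hat d)\in I_j$ and applies Lemma 5(b) with
$$k=\max\big\{k_0,\ \min\{\lceil k_j\rceil,\lfloor\hat dQ\rfloor,n\}\big\}.$$

For $d\le d_0$ the first case always occurs. The defectives lie in distinct bins with probability $1-o(1)$, so the failure probability is at most $\epsilon-\delta+o(1)$. The second stage costs at most $(1-\epsilon+\delta)d\lceil\log n\rceil$ in expectation. The ratio is at most $R+2\tau+o(1)$.

Let $d>d_0$. The first case has probability $o(1)$. Let $A$ be the event $d/Q\le\hat d\le dQ$. By Lemma 3, it fails with probability at most $Q^{-\rho}/\Gamma(\rho+1)+\rho/Q=o(1)$.

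On $A$, the selected $j$ satisfies $p_jd\le N/Q$, and either $p_j=1$ or $p_jd\ge Q$. The number of kept defectives is then concentrated around $p_jd$. The expected number of pairs of them that share a class is at most $p_jd/Q$. So at least $p_jd/(1+\tau)$ classes are defective with probability $1-o(1)$. Hence $\mathbf{Pr}[k<d]\le\epsilon-\delta+o(1)$, and the strategy fails with probability at most $\epsilon$ for large $n$.

For every $j$ and every $D$ we have $\mathbf E[k_j]\le(1+\tau)c_jd$, and $k_j$ is independent of $\hat d$. Also $k\le k_j+k_0+1$. Thus the complement of $A$ contributes $o(d\log n)$ expected tests. On $A$, either $k<d/Q$ or $\theta(k)=\theta(\hat d)+o(1)$. By (5) and the choice of $d_0$, the second stage costs at most $(R+O(\tau)+o(1))\,d\log n$. The first stage costs $O(\tau)\,d\log n$, since $d>1/\tau$. Let $\tau\to0$. $\diamond$

## 6 The Square Root Law

We now make the heuristic argument of the Introduction precise. Consider a random family of pools, and an independent uniformly random $k$-set $D_k$, where $1\le k<n$. Let $V_k$ be the union of the pools that miss $D_k$, and put $r_k=|V_k|/(n-k)$.

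To *sprinkle with strength $z$* means to add every element outside $D_k$ to the defectives, independently with probability $1-e^{-z/(n-k)}$. The sprinkling is *hidden* if it avoids $V_k$. A hidden sprinkling changes no result of the given pools.

The first statement of the next lemma is the counterpart of the influence integral in [8]. Similar averaging over scales is used in [3].

**Lemma 11** *The sum $\sum_k\mathbf E[r_k]$ is at most the expected number of pools. Given the pools and $D_k$, a sprinkling is hidden with probability $e^{-zr_k}$. Conditional on this event, the elements outside $D_k\cup V_k$ are still added independently, with unchanged probability.*

**Proof.** Declare the elements defective one by one, in random order. Then $\mathbf E[r_k]$ is the probability that step $k+1$ turns some pool positive. This happens at most once for each pool. The other statements follow from independence. $\diamond$

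**Lemma 12** *Put $\Lambda=\ln(1/\epsilon)$. If $c\to\infty$ and $c/\Lambda\to0$, then $g(c,\epsilon)=(1+o(1))\,\Lambda\ln2/c$.*

**Proof.** Fix $0<\delta<1/2$. For the upper bound use Poisson pools with $\rho=(1+3\delta)\Lambda/c$, and output $c(\rho-1)/Z$. By Lemma 3 the output has mean $cd$. By Markov's inequality for $e^{(1-\delta)dZ}$, it is smaller than $d$ with probability at most $\delta^{-\rho}e^{-(1-\delta)c(\rho-1)}$. This is eventually at most $\epsilon$.

For the lower bound, fix $c$ and $\epsilon$, and take any $(c,\epsilon)$-estimator for large $n$. Run it on $D_k$, where $\log n\le k\le n/\log n$. Put
$$x=\Big\lfloor\frac{d'}{(1-\delta)k}\Big\rfloor+1,\qquad y=kr_k.$$
Fix a positive integer $i\le\Lambda^2$ and sprinkle with strength $ik$, keeping the random choices of the estimator.

Suppose that $x=i$ and $iy\le(1-\delta)\Lambda$. Then the sprinkling is hidden with probability at least $\epsilon^{1-\delta}$. Moreover $r_k\le\Lambda/k$, which tends to 0 as $n$ grows. Hence a hidden sprinkling adds at least $(1-\delta)ik>d'$ defectives with probability at least $1/2$, and the estimator fails. We conclude that
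$$\mathbf{Pr}[x=i,\ iy\le(1-\delta)\Lambda]\le2\epsilon^\delta.$$

Also $\mathbf E[x]\le c/(1-\delta)+1$. So $xy>(1-\delta)\Lambda$ except with probability $2\Lambda^2\epsilon^\delta+(2c+1)/\Lambda^2$, which tends to 0 under the assumptions of the lemma. By the Cauchy–Schwarz inequality,
$$\mathbf E[x]\,\mathbf E[y]\ge\mathbf E[\sqrt{xy}]^2\ge(1-\delta-o(1))\Lambda.$$
Thus $\mathbf E[r_k]\ge(1-2\delta-o(1))\Lambda/(ck)$. The sum of $1/k$ over our range is asymptotic to $\ln n$. Apply Lemma 11. $\diamond$

**Theorem 13** *As $\epsilon\to0$, the limit $R(\epsilon)=\lim_{n\to\infty}R_n(\epsilon)$ satisfies $R(\epsilon)=(1+o(1))\sqrt{\kappa\ln(1/\epsilon)}$, where*
$$\kappa=\ln2\int_0^1f(\theta)\,d\theta=\frac{1+\ln2+\ln^22}{2+2\ln2}.$$

**Proof.** Let $\Lambda=\ln(1/\epsilon)$ and $R=y\sqrt\Lambda$ with fixed $y>0$. Lemma 12 applies uniformly in $\theta$, and the left side of the inequality in (1) is $(\kappa/y+o(1))\sqrt\Lambda$. So the inequality eventually holds if $y^2>\kappa$, and fails if $y^2<\kappa$. Its left side is nonincreasing in $R$. To evaluate the integral, split it at $\theta=\ln2/(1+\ln2)$. $\diamond$

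Next we let $\epsilon$ depend on $n$.

**Theorem 14** *For all sufficiently large $n$ and all $0\le\epsilon\le1/3$, formula (2) holds with absolute constants, where $\Lambda=\min\{\ln(1/\epsilon),\sqrt n\}$.*

**Proof.** Put $h=\ln(en/\Lambda^2)\ge1$. Up to constant factors, the first term of (2) dominates for $\Lambda\le2\ln(4en)$, and the second term dominates otherwise.

*Upper bound for $\Lambda\le n^{1/4}$.* Use Poisson pools of density $\rho=2+\sqrt{\Lambda(\Lambda+\log n)/\log n}$, and put $k=2(\Lambda+\rho+1)/Z$. By Lemma 3,
$$\mathbf{Pr}[k<d]\le2^\rho e^{-\Lambda-\rho-1}\le\epsilon/2.$$
In the second stage use $\lceil\log(2n/\epsilon)\rceil$ random partitions with $\lceil2k\rceil$ bins, and output the candidates. If $k\ge d$, this fails with probability at most $\epsilon/2$, by Lemma 4. As $\rho=O(\Lambda)$, the expected number of tests is
$$O\big(\rho\log n+(\Lambda+\log n)\Lambda d/\rho\big)=O(\rho d\log n).$$
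This matches (2), since $h=\Theta(\log n)$.

*Upper bound for $n^{1/4}<\Lambda<\sqrt n$.* Put $\rho=\Lambda/\sqrt h$. Use Poisson pools with density $\rho$ on $[\Lambda/n,2/\rho]$ and density 0 elsewhere. Add $\lceil h\rceil+1$ random partitions with $\lceil\rho\rceil$ bins. This first stage costs $O(\rho h)=O(\Lambda\sqrt h)$.

In the second stage, either test all candidates individually or proceed as in the previous case, whichever is cheaper. The failure probability is again at most $\epsilon$. We bound the expected cost in three ranges of $d$.

- If $d\le\rho/e$, then by Lemma 4 the expected number of candidates is at most $d+(nd/\rho)e^{-h}=O(d\Lambda\sqrt h)$.
- If $d\ge n/\Lambda$, the cost is at most $n\le d\Lambda$.
- Otherwise put $a=\min\{1/d,1/\rho\}$. The density is $\rho$ on $[a,2a]$, and $1/e\le ad\le1$. The number of negative pools with rates in this interval is Poisson with mean $\Omega(\rho)$. So $Z=\Omega(\rho/d)$ except with probability $e^{-\Omega(\rho)}\le1/n$. The cost is $O(1+\Lambda^2d/\rho)=O(d\Lambda\sqrt h)$.

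*Upper bound for $\Lambda=\sqrt n$.* Test $\lceil\sqrt n\rceil$ disjoint pools of nearly equal size, and then all members of the positive ones [10]. This never fails and costs $O(d\sqrt n)$.

Now consider any strategy with ratio $R$. By Lemma 8 we have $R\ge1/2$. We apply Lemma 11 to the first stage. Let $m$ be the size of the second stage on $D_k$, so that $\mathbf E[m]\le Rk\log n$.

*Lower bound for $\Lambda\le2\ln(4en)$.* We may assume $R\le\log n$. By Lemma 11, some $k\in[n^{1/4},n^{1/2}]$ satisfies $\mathbf E[r_k]\le8R/k$. With probability at least $1/2$ we have both $r_k\le32R/k$ and $m\le4Rk\log n$. On this event, a sprinkling of strength $z=30Rk$ is hidden with probability at least $e^{-960R^2}$.

Condition on the random choices of the searcher, on $D_k$, and on the sprinkling being hidden. At most $2^m\le n^{4Rk}$ outputs are possible. With probability $1-o(1)$ at least $z/2$ elements are added. Each particular set of this kind has probability at most $(n^{-1/3})^{z/2}=n^{-5Rk}$. So the searcher fails with conditional probability at least $1/2$. Thus $\epsilon\ge\frac14e^{-960R^2}$. Together with $R\ge1/2$ this gives $R=\Omega(\sqrt\Lambda)$.

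*Lower bound for $\Lambda>2\ln(4en)$.* Put $A=R\log n$, and suppose that $A\le\Lambda\sqrt h/200$. Put $k_1=\lceil8A\rceil$, $k_2=n/(32A)$ and $K=\ln(k_2/k_1)$. Then
$$K\ge\ln\frac n{300A^2}\ge1+h/2.$$
By Lemma 11, some $k\in[k_1,k_2]$ satisfies $\mathbf E[r_k]\le A/(kK)$. With probability at least $1/2$ we have
$$r_k\le\frac{4A}{kK}\le\frac12\qquad\text{and}\qquad m\le4Ak\le\frac n8.$$
Assume these bounds, and sprinkle with strength $z=k\sqrt K$. Put $\lambda=z/(n-k)\le1$. Let $U$ be the complement of $D_k\cup V_k$, so that $|U|\ge(n-k)/2\ge2m$.

Condition on the sprinkling being hidden. We look for a non-defective candidate, using a correlation argument as in [13]. Restrict the second-stage pools to $U$. Let $Y$ be the set of elements of $U$ that do not form a restricted pool of size 1. Then $|Y|\ge(n-k)/4$. All first-stage pools containing an element $y\in Y$ are positive. By the Harris inequality [11], $y$ ends as a non-defective candidate with probability at least
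$$e^{-\lambda}\prod_{T\ni y}\big(1-e^{-\lambda(|T|-1)}\big),$$
where $T$ runs over the restricted pools.

Since $-\ln(1-e^{-x})\le1/x$, the negative logarithms of these products sum over $y\in Y$ to at most
$$\sum_{|T|\ge2}\frac{|T|}{\lambda(|T|-1)}\le\frac{2m}\lambda.$$
So one of the products is at least $e^{-8m/z}$. Removing the conditioning, some non-defective candidate remains with probability at least
$$\tfrac12\exp\Big(-1-\frac{4A}{\sqrt K}-\frac{32A}{\sqrt K}\Big).$$

On the other hand, if $y\notin D$ remains a candidate, then the searcher behaves identically on $D$ and $D\cup\{y\}$, and fails on one of them. For fixed $D$ and $y$ this has probability at most $2\epsilon$. Hence the last display is at most $2\epsilon n$. This gives $\Lambda\le\ln(4en)+36A/\sqrt K$. Therefore $A\ge\Lambda\sqrt K/72>\Lambda\sqrt h/200$, a contradiction. $\diamond$

## 7 Four and Five Stages without Failures

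A strategy that ends by testing all candidates individually cannot fail. The difficulty is that even a rare underestimate of $d$ may leave almost $n$ candidates. We follow the plan of [14], where approximate recovery is followed by a search for the missed defectives. To control the underestimates we choose the number of bins in that search proportional to $1/Z$. Lemmas 3 and 4 then bound the expected number of candidates, however wrong the earlier estimate was.

**Theorem 15** *For every $\eta>0$ there is a four-stage strategy that finds every nonempty $D$ with certainty, and uses at most $(1+\eta)d\log(n/d)+O_\eta(d+\log n)$ tests in expectation.*

**Proof.** Fix a small $\delta>0$, and let $k_0=k_0(\delta,\delta)$ be as in Lemma 5(a). We may assume that $n$ is large. Put $\ell(x)=\ln(en/x)$, and note that $x\ell(x)$ increases on $(0,n]$.

*Stage 1.* Use Poisson pools of a large constant density $\rho$, and put $X=(1+\delta)\rho/(dZ)$. The searcher knows $Xd$ and sets $k=\min\{n,\max\{k_0,\lceil Xd\rceil\}\}$. As $\rho\to\infty$, Lemma 3 shows that $X\to1+\delta$ in probability, while $\mathbf E[X^4]$ and $\mathbf E[X^{-4}]$ stay bounded. Choose $\rho$ so that
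$$\mathbf E[\max\{1,X\}]\le1+2\delta,\qquad\mathbf E[X^{-2}\mathbf 1_{X<1}]\le\delta.$$
Since $k\ell(k)\le\max\{k,d\}\,\ell(d)$, we get
$$\mathbf E[k]=O_\delta(d),\qquad\mathbf E[k\ell(k)]\le(1+2\delta)\,d\ell(d)+O_\delta(\log n).\tag{6}$$

*Stage 2.* Put $\ell=\lceil\ell(k)\rceil$. There are three independent parts.

1. The partitions of Lemma 5(a), with $\gamma=\delta$ and the least allowed $w$. Let $F$ be a smallest set consistent with this part, replaced by $\emptyset$ if it has more than $k$ elements.
2. Poisson pools of density $2+\ell ake^{-ak}$. Let $Z_1$ be the sum of the rates of the negative ones.
3. $2\ell\lceil e^{1/\delta}\rceil$ pools of rate $\alpha=1/(\delta k)$. Select the first $\ell$ of them that miss $F$, or all such pools if there are fewer. Let $Z_2$ be $\alpha$ times the number of selected negative pools.

Given $k$, this costs at most $(1+\delta)k\ell(k)/\ln2+O_\delta(k+\log n)$ in expectation.

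*Stage 3.* Apply $2\ell$ random partitions with $1+\lceil4\ell/(Z_1+Z_2)\rceil$ bins to the complement of $F$.

*Stage 4.* Test all candidates individually.

The output is always correct. Condition on $k$ and $F$, and put $s=|D\setminus F|\le d$. Then $Z_1$ and $Z_2$ are independent. Lemma 3 gives $\mathbf E[e^{sZ_1/2}]\le2^{2+\ell}$. The selected pools are negative independently with probability $e^{-\alpha s}$, so $\mathbf E[e^{sZ_2/2}]\le(1+e^{-\alpha s/2})^\ell\le2^\ell$. By Lemma 4, the expected number of non-defective candidates outside $F$ is at most
$$n\,4^{-2\ell}\,\mathbf E\big[e^{s(Z_1+Z_2)/2}\big]\le4n\,4^{-\ell}\le2k.$$
Stage 4 therefore costs $O(d+k)$.

Stage 3 costs $O(\ell+\ell^2/(Z_1+Z_2))$. From (3) we obtain
$$\mathbf E[1/Z_1]=\int_0^\infty\Big(1+\frac ud\Big)^{-2}\exp\Big(-\frac{\ell ku}{(d+k)(d+k+u)}\Big)du\le\frac{4(d+k)^2}{\ell k}.\tag{7}$$
To see the inequality, split the integral at $u=d+k$. Below this point the integrand is at most $\exp(-\ell ku/(2(d+k)^2))$. Above it the exponential factor is at most $2(d+k)/(\ell k)$, and the other factor has integral at most $d$.

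Suppose first that $k\ge d$. Then $s<\delta k$ except with probability $e^{-k}$. In this case a pool of part 3 misses $F$ with probability at least $e^{-1/\delta}$, and is then negative with probability at least $1/e$. By Chernoff bounds, $Z_2\ge\alpha\ell/4$ except with probability $e^{-k}+2e^{-\Omega(\ell)}$. The exceptional event is independent of $Z_1$. By (7), stage 3 costs
$$O\big(\ell+\delta k\ell+k\ell(e^{-k}+e^{-\Omega(\ell)})\big)=O(\delta k\ell+k+\ell).$$

If $k<d$, then $X<1$, $d/k\le1/X$ and $\ell(k)\le\ell(d)/X$. By (7), stage 3 costs $O(d\ell(d)X^{-2})$. This case contributes $O(\delta d\ell(d))$ to the expectation.

With (6), the total is $(1+O(\delta))\,d\log(n/d)+O_\delta(d+\log n)$. $\diamond$

**Corollary 16** *For every $\eta>0$ there is a five-stage strategy that finds every nonempty $D$ with certainty, and uses at most $(1+\eta)d\log(n/d)+O_\eta(d)$ tests in expectation.*

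**Proof.** Again let $n$ be large. Choose a constant $d_0$ such that the term $O_\eta(\log n)$ in Theorem 15 is at most $\eta d\log(en/d)$ for $d>d_0$. Begin with one random partition into a large constant number $b$ of bins. If more than $d_0$ bins are positive, run the strategy of Theorem 15.

Otherwise give the elements of each positive bin distinct binary words of equal weight and length $\log n+O(\log\log n)$. Test one pool per bin and position. The result for a bin is one of these words if and only if the bin has exactly one defective. This costs at most $(1+\eta)d\log(n/d)+O_\eta(d)$, since at most $\min\{d,d_0\}$ bins are positive.

If some bin has several defectives, run stages 2–4 above with $k=k_0$. By (7) this costs $O_\eta(d^2\log n)$. It happens with probability at most $\min\{d^2/b,\ b^{d_0}(d_0/b)^d\}$. The product of $d^2$ and this minimum tends to 0 as $b\to\infty$, uniformly in $d$. So for large $b$ the event contributes at most $\eta\log n$. Finally rescale $\eta$. $\diamond$

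## 8 A Numerical Example and Practical Issues

Any family of estimators gives an upper bound through (1). Take $\epsilon=0.05$. The $0.95$-quantiles of the gamma distributions with $\rho=2,3,4,5$ give the first two columns below. The last column is a lower bound on the measure of the set of $\theta$ for which the estimator is accurate enough at $R=3.4$, that is, $c\le3.4/f(\theta)$.

| $\rho$ | $c$ (rounded up) | measure |
|---|---|---|
| 2 | 4.75 | 0.21 |
| 3 | 3.15 | 0.74 |
| 4 | 2.59 | 0.90 |
| 5 | 2.29 | 1 |

The left side of the inequality in (1) is at most $0.95+3.15\ln2<3.4$. Hence $R(0.05)\le3.4$. For comparison, the objective $g+1.9c$ of [8], which uses the strategy of [4], is about $6.3$ at the best pair $g=2$, $c=2.28$ tabulated there for large $n$.

In the other direction, every estimator has $c\ge1-\epsilon$. So (1) implies $R(\epsilon)\ge(1-\epsilon)/\ln2$. Two stages therefore cannot achieve ratio $1+o(1)$ for any fixed $\epsilon<1-\ln2$.

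These figures are limits for $n\to\infty$, and we have not tried to make the convergence fast. The strategies in Theorems 10 and 15 compute a smallest consistent set, for which we give no efficient algorithm. The strategies in Theorem 14 only discard the members of negative pools.

## 9 Conclusions and Open Questions

For a fixed failure probability, the best two-stage competitive ratio is determined by the estimation tradeoff introduced in [8]. It grows as the square root of $\ln(1/\epsilon)$, with an explicit constant. Two further stages give a constant ratio with no failures at all.

The value of $g(c,\epsilon)$ at fixed parameters remains open, and with it the numerical value of $R(0.05)$. Any new bound on $g$ carries over through (1).

We also do not know whether four stages without failures can achieve ratio $1+o(1)$ simultaneously for all $d$. Such a strategy could afford only $o(\log n)$ small pools in its first stage. A lower bound would apparently have to extend the correlation argument of [13] to pools that are chosen after $o(d\log n)$ preliminary tests.
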